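# All Fibers of Deep Lightning Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine every fiber of the parametrization of deep self-attention networks without normalization, for any depth, widths and number of tokens. Henry, Marchetti and Kohn described the generic fibers on at least three tokens. We remove all the hypotheses of their theorem: two networks compute proportional non-zero functions exactly when their virtual weights are related by rescalings and three explicit operations, one of which reorders the layers. From this we obtain a necessary and sufficient condition for identifiability, and the dimension of the function space for every architecture. For wide networks, we also show that depth makes the function space non-closed, and we find its singular points among networks without skew-symmetric layers.

## 1 Introduction and Related Work

*Lightning* self-attention (Schlag et al., 2021) is obtained from the attention mechanism of the Transformer (Vaswani et al., 2017) by dropping the softmax. The resulting networks are polynomial, so their function space, or *neuromanifold*, can be studied with algebraic geometry (Marchetti et al., 2025). A basic question is *identifiability*: which weights compute a given function? These weights form a *fiber* of the parametrization. Generic fibers determine the dimension of the neuromanifold, while special fibers are a source of singularities.

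Henry et al. (2025) described all the fibers of a single layer on at least two tokens. For $l$ layers, they wrote the network in terms of *virtual weights* $(M_1,\dots,M_l,L)$. Their main result (Theorem 3.7) states that the fiber consists of rescalings when there are at least three tokens, $L\neq0$, every $M_i$ has rank at least two, and $M_2,\dots,M_l$ are not skew-symmetric. They deduced the dimension of the neuromanifold for bottleneck architectures.

The remaining fibers contain symmetries that a single layer does not reveal. Take tokens in $\mathbb R^2$, arranged as the columns of $X$, and put $S=XX^\top$ and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Since $SJS=\det(S)J$, the virtual weights $(J,I,L)$ and $(I,J,L)$ both compute
$$X\mapsto\det(S)\,LS^2JX. \tag{1}$$
So the function need not determine the order of the layers. This example also shows that the theorem above needs a further hypothesis when $M_1$ is skew-symmetric. Its generic conclusion is unaffected.

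Later work has mostly concerned normalized attention. Konda (2026a) proves generic identifiability of deep networks with analytic normalizers, and classifies exceptional fibers under conditions on the normalizer. Henry (2026) treats generic multi-head attention, and Konda (2026b) treats LLaMA-style decoders. For the lightning model, Alexandr et al. (2026) study the equations satisfied by a single layer, including the case of one token. To our knowledge, the theorem of Henry et al. has remained the best description of the fibers of deep lightning networks.

### 1.1 Summary of Contributions

Our main result, Theorem 3.3, describes the fiber of **every** tuple of virtual weights, with no assumption on ranks, symmetry, widths, depth or sequence length. It has three applications.

- We give an exact criterion for identifiability (Corollary 3.4). In particular, two tokens suffice for generic identifiability, which is optimal.
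- We compute the dimension of the neuromanifold for all architectures (Corollary 3.5).
- For wide networks, we show that closedness fails from depth two on, and we determine which networks without skew-symmetric layers are singular (Theorem 3.6).

From Henry et al. we borrow the virtual weights, the inspection of terms linear in one token, and the use of unique factorization with exponents that are powers of three. Recovering layers one at a time, rational local inverses, and organizing fibers by the first collapsing layer appear in Konda (2026a) for normalized attention. The main new tools are a density lemma, which lets us cancel a layer, and an $\mathrm{SL}_2$-invariant factor, which separates the skew-symmetric layers from the others.

## 2 Lightning Self-Attention

Fix positive integers $t$, $l$, $\mathbf d=(d_0,\dots,d_l)$ and $\mathbf a=(a_1,\dots,a_l)$, and write $d=d_0$. An input is a matrix $X\in\mathbb R^{d\times t}$, whose columns are called *tokens*.

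**Definition 1.** A *deep lightning self-attention network* is a composition of layers
$$X\mapsto V_iXX^\top K_i^\top Q_iX,\qquad i=1,\dots,l,$$
where $Q_i,K_i\in\mathbb R^{a_i\times d_{i-1}}$ and $V_i\in\mathbb R^{d_i\times d_{i-1}}$. The *neuromanifold* $\mathcal M_{\mathbf d,\mathbf a}$ is the set of functions obtained in this way.

Put $L_0=I$ and $L_i=V_i\cdots V_1$. The virtual weights are $M_i=L_{i-1}^\top K_i^\top Q_iL_{i-1}\in\mathbb R^{d\times d}$ and $L=L_l$. By induction on the depth, the network computes
$$\varphi_{\mathbf W}=L\circ f_{M_l}\circ\cdots\circ f_{M_1},\qquad f_M(X)=XX^\top MX, \tag{2}$$
where $\mathbf W=(M_1,\dots,M_l,L)$.

**Definition 2.** The *fiber* of $\varphi_{\mathbf W}$ is the set of all tuples $\mathbf W'$ of matrices of the same sizes such that $\varphi_{\mathbf W'}=\varphi_{\mathbf W}$.

The fiber within a particular architecture is the intersection of this set with the realizable tuples, which are described in Appendix A.4.

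We abbreviate "skew-symmetric" to *skew*, and count the zero matrix as skew. We write $A\sim B$ if $A=\lambda B$ for a constant $\lambda\ne0$. For tuples, $\sim$ is meant entry by entry.

## 3 Results

We first follow the rank of the token matrix through the network, since it determines which symmetries are available. We then list the symmetries and show that the list is complete.

### 3.1 Rank of the Hidden Representations

Set $\rho_0=\min\{d,t\}$. For $i\geq1$, let $\rho_i$ be $\min\{\rho_{i-1},\operatorname{rk}M_i\}$, rounded down to an even number if $M_i$ is skew. Let $\mathcal R_n$ be the set of $d\times t$ matrices of rank at most $n$.

**Lemma 3.1.** *The Zariski closure of the image of $f_{M_i}\circ\cdots\circ f_{M_1}$ is $\mathcal R_{\rho_i}$.*

*Proof.* See Appendix A.1. ∎

The *collapse index* $r$ is the least $i\geq0$ with $\rho_i\le1$, and $r=l+1$ if there is none. When $d,t\ge2$ and $\varphi_{\mathbf W}\neq0$, it marks the first layer of rank one.

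### 3.2 Symmetries

**Definition 3.** For $\varphi_{\mathbf W}\neq0$, consider the following operations on $\mathbf W$.

1. *Rescaling.* Multiply each matrix by a non-zero scalar.
2. *Skew shift.* Add a skew matrix to $M_j$, for some $j>r$.
3. *Key–value swap.* If, for some $m\le l$ and vectors $k,q,v,h$,
$$M_m=kq^\top,\qquad M_j=vv^\top\ \text{ for all } j>m,\qquad L=hv^\top,$$
interchange $k$ and $v$ in these expressions.
4. *Layer exchange.* Let $i<j$. Suppose that one of $M_i,M_j$ is a skew matrix $\Omega$, the other is a non-skew matrix $N$, and all layers strictly between them are skew. Interchange $M_i$ and $M_j$, provided that either
   - (a) $\Omega\sim K^\top JK$ and $N=K^\top BK$, with $K\in\mathbb R^{2\times d}$ of rank two and $B$ invertible; or
   - (b) $\rho_{i-1}=2$ and $N=\lambda\Omega+\mu vv^\top$, for a vector $v$ and scalars $\lambda,\mu\neq0$.

**Lemma 3.2.** *Skew shifts and key–value swaps preserve $\varphi_{\mathbf W}$. Rescalings and layer exchanges multiply it by a non-zero constant.*

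*Proof.* See Appendix A.2. ∎

Each operation is undone by one of the same type. For $l=1$, the key–value swap is the exceptional symmetry in Theorem 3.2 of Henry et al. (2025). Equation 1 is a layer exchange of type (a).

### 3.3 Identifiability

We can now state our main result.

**Theorem 3.3.** *Let $t,l,d,d_l\geq1$ and let $\mathbf W$ be arbitrary.*

- *We have $\varphi_{\mathbf W}=0$ if and only if $L=0$, or some $M_i$ is zero, or some $M_i$ is skew with $\rho_{i-1}=1$.*
- *Suppose $\varphi_{\mathbf W}\ne0$. Then $\varphi_{\mathbf W'}\sim\varphi_{\mathbf W}$ if and only if $\mathbf W'$ is obtained from $\mathbf W$ by finitely many operations from Definition 3.*

*In the second case, the fiber consists of these $\mathbf W'$, with $L'$ scaled so that the constant of proportionality is one. It is finite modulo rescalings and skew shifts, and has dimension $l+\max\{l-r,0\}\binom d2$.*

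*Proof.* We outline the argument, which is given in full in Appendix A.3. On two tokens, the function splits into an $\mathrm{SL}_2$-invariant scalar factor and the network with its skew layers deleted. In the latter network we identify and cancel the first layer repeatedly, until the rank drops to one. Unique factorization handles the remaining layers. The scalar factor then restricts the positions of the skew layers, and a computation on three tokens decides which positions occur. ∎

**Corollary 3.4.** *Let $d,t\ge2$ and $\varphi_{\mathbf W}\neq0$. The fiber consists only of rescalings of $\mathbf W$ if and only if all of the following hold:*

- *$\operatorname{rk}M_i\ge2$ for all $i<l$;*
- *if $M_l=kq^\top$ and $L=hv^\top$, then $k\sim v$;*
- *no layer exchange applies to $\mathbf W$.*

*Proof.* The conditions are invariant under rescaling. They say precisely that every applicable operation is a rescaling. ∎

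Thus identifiable networks can have two tokens, any number of skew layers, and a last layer of rank one. For $t=1$ and $d\geq2$, skew shifts always prevent identifiability.

Even when all the $M_i$ are invertible, a fiber can contain exponentially many rescaling classes. If $d=2$, $t\geq2$, $L\neq0$, and exactly $e$ of these invertible matrices are skew, there are exactly $\binom le$ classes. Fibers can also differ between two and three tokens. For $d=3$, a skew $\Omega\ne0$ and $v\notin\operatorname{im}\Omega$, the network $(\Omega,\Omega+vv^\top,L)$ with $L\neq0$ is identifiable for $t\ge3$, but not for $t=2$.

### 3.4 Dimension

Define *effective widths* by $s_0=d_0$, $s_l=\min\{d_0,\dots,d_l\}$ and
$$s_i=\min\{d_0,\dots,d_i,\ s_{i+1}+2a_{i+1}\}\qquad(0<i<l).$$
Put $\alpha_i=\min\{a_i,s_{i-1}\}$ and $\beta_i=\min\{2a_i,s_{i-1}\}$. Let $r_*=0$ if $\min\{d,t\}=1$. Otherwise, let $r_*$ be the least $i$ with $\alpha_i=1$, or $l$ if there is none.

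**Corollary 3.5.** *For all $t,\mathbf d,\mathbf a$, the dimension of $\mathcal M_{\mathbf d,\mathbf a}$ is*
$$s_ld_l-l+\sum_{i=1}^ls_i(s_{i-1}-s_i)+\sum_{i=1}^{r_*}\alpha_i(2s_{i-1}-\alpha_i)+\sum_{i=r_*+1}^{l}\left(\beta_is_{i-1}-\binom{\beta_i}2\right). \tag{3}$$

*Proof.* See Appendix A.4. ∎

For a bottleneck of width $\delta$ we have $s_1=\dots=s_l=\delta$, and we recover Corollary 3.8 of Henry et al. (2025). In general, their three types of symmetries do not account for the generic fibers in the original weights. For $\mathbf d=(10,8,1)$, $\mathbf a=(2,2)$ and $t\geq2$, subtracting those symmetries from the $160$ parameters gives $86$, whereas the dimension is $80$.

### 3.5 Geometry

The neuromanifold of a single layer is closed in the Euclidean topology (Henry et al., 2025, Theorem 3.4). Depth changes this, and it also creates new singularities. By a singular point we mean one that is singular in the Zariski closure.

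**Theorem 3.6.** *Suppose that $t\ge2$, $d\ge3$, and $a_i,d_{i-1}\ge d$ for all $i$.*

- *If $l\ge2$, then $\mathcal M_{\mathbf d,\mathbf a}$ is not closed in the Euclidean topology.*
- *Every non-zero function whose fiber contains more than one rescaling class is singular.*
- *If $L\ne0$ and no $M_i$ is skew, then $\varphi_{\mathbf W}$ is singular if and only if $\operatorname{rk}M_i=1$ for some $i<l$, or $\operatorname{rk}M_l=\operatorname{rk}L=1$.*

*Proof.* See Appendix A.5. ∎

In particular, one attention matrix of rank one before the last layer creates a singularity, whatever the rank of $L$.

## 4 Conclusions and Future Work

We have classified the fibers of deep lightning self-attention in terms of virtual weights, and computed the dimension of its neuromanifold for all architectures. The geometry is less completely understood. Theorem 3.6 assumes wide layers, and does not decide smoothness at identifiable networks with skew layers. It would also be useful to describe the limit functions outside the neuromanifold, since approaching one forces the weights to diverge. Finally, our results concern one head without masking, and the corresponding classification for other architectures requires further arguments.

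## A Proofs of Theoretical Results

We begin with some identities used throughout. Primes refer to $\mathbf W'$, and $p_i(x)=x^\top M_ix$. Note that $p_i=0$ exactly when $M_i$ is skew.

If $O\in\mathbb R^{n\times t}$ satisfies $OO^\top=I$, then
$$f_M(YO)=f_M(Y)O. \tag{4}$$
For $n\le t$, every element of $\mathcal R_n$ has the form $YO$ with $Y\in\mathbb R^{d\times n}$. Hence two networks are proportional on $\mathcal R_n$ if and only if they are proportional on $n$ tokens.

For two tokens $Y=(x,y)$, put $\Delta_M(Y)=\det(Y^\top MY)$. For skew $\Omega$, write $\omega(Y)=\omega(x,y)=x^\top\Omega y$. Then $Y^\top\Omega Y=\omega(Y)J$, so
$$f_\Omega(Y)=\omega(Y)\,YJ,\qquad\Delta_\Omega=\omega^2,\qquad\omega(Yg)=\det(g)\,\omega(Y)\quad(g\in\mathbb R^{2\times2}). \tag{5}$$
Moreover, $\Delta_{S+\Omega}=\Delta_S+\omega^2$ for symmetric $S$.

On matrices of rank one, $f_M(uw^\top)=(w^\top w)(u^\top Mu)\,uw^\top$. Therefore the layers after the $j$-th, followed by $L$, act as
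$$uw^\top\mapsto(w^\top w)^{(3^{l-j}-1)/2}\,\tau_j(u)\,w^\top,\qquad\tau_j(u)=Lu\prod_{i>j}p_i(u)^{3^{l-i}}. \tag{6}$$
The map $\tau_j$ is homogeneous of degree $3^{l-j}$, and $\tau_0$ is the network on one token.

Finally, modulo terms of degree at least two in $y$, we have $f_{M}(x,y)\equiv x\,(x^\top Mx,\ x^\top My)$. With the same convention, Equation 6 gives
$$\varphi_{\mathbf W}(x,y)\equiv\theta(x)\,\big(x^\top M_1x,\ x^\top M_1y\big),\qquad\theta=p_1^{3^{l-1}-1}\tau_1. \tag{7}$$
If $L\neq0$ and no layer is skew, then $\theta\ne0$.

### A.1 Proof of Lemma 3.1

We first prove the following claim.

$(\ast)$ *Let $1\le n\le\operatorname{rk}M$, with $n$ even if $M$ is skew. Then $G=Y^\top MY$ is invertible for generic $Y\in\mathbb R^{d\times n}$.*

It suffices to find one such $Y$. For skew $M$, use the normal form of alternating forms. Now let $M$ be non-skew. If $n=\operatorname{rk}M$, a rank factorization $M=K^\top Q$ gives $\det G=\det(KY)\det(QY)$, a non-zero polynomial.

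To pass from $n$ to $n-1$, take a generic $Y$, so that $G$ is invertible and non-skew. Choose $z$ with $z^\top G^{-1}z\ne0$. If $u\in z^\perp$ and $Gu$ annihilates $z^\perp$, then $u$ is a multiple of $G^{-1}z$, which forces $u=0$. Thus $G$ is non-degenerate on $z^\perp$, proving $(\ast)$.

Next, we show that $f_M\colon\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ is a local diffeomorphism wherever $G$ is invertible. A vector $\dot Y$ in the kernel of its differential satisfies $\dot YG+Y\dot G=0$. So $\dot Y=YH$ with $H=-\dot GG^{-1}$. Then $\dot G=H^\top G+GH$, and hence
$$(H+H^\top)G+GH=0. \tag{8}$$
Put $\Sigma=H+H^\top$. Equation 8 says that $H$ is similar to $-\Sigma$, so $\operatorname{tr}H^2=\operatorname{tr}\Sigma^2$. On the other hand, $\operatorname{tr}\Sigma^2=2\operatorname{tr}H^2+2\operatorname{tr}HH^\top$. Together these give $\|\Sigma\|_F^2+2\|H\|_F^2=0$, so $\dot Y=0$.

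Now let $M=M_i$ and $n=\rho_i$. By induction, it suffices to show that $f_M(\mathcal R_{\rho_{i-1}})$ has Zariski closure $\mathcal R_n$. It lies in $\mathcal R_n$ because $\operatorname{rk}(X^\top MX)\le n$ for $X\in\mathcal R_{\rho_{i-1}}$. This settles $n=0$.

For $n\geq1$, let $P$ be a polynomial vanishing on this image, and fix $O$ as in Equation 4. The polynomial $Z\mapsto P(ZO)$ vanishes on $f_M(\mathbb R^{d\times n})$, which has non-empty interior, so it is zero. As $O$ was arbitrary, $P$ vanishes on $\mathcal R_n$. ∎

### A.2 Proof of Lemma 3.2

The claim for rescalings follows from homogeneity. For $j>r$, the input of layer $j$ has rank at most one, so the layer depends only on $p_j$. This covers skew shifts.

In a key–value swap, layer $m$ sends $X$ to $uw^\top$, with $u=XX^\top k$ and $w=X^\top q$. Then $\tau_m(u)=(v^\top XX^\top k)^{3^{l-m}}h$ is symmetric in $k$ and $v$, and Equation 6 gives the claim.

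In a layer exchange of either type, $\Delta_N=\kappa\omega^2$ for some $\kappa\ne0$. Let $F$ be the composition of the $n=j-i-1$ intermediate skew layers, and write $3^n=2m+1$. By Equation 5, on two tokens $F(Y)=\eta(Y)YJ^n$, where $\eta$ is a product of $m$ alternating forms. In particular, $\eta(Yg)=\det(g)^m\eta(Y)$. Equations 4 and 5 now give
$$f_N(F(f_\Omega(Y)))=\omega^{6m+3}\eta^3f_N(Y)J^{n+1},$$
$$f_\Omega(F(f_N(Y)))=\omega\,\Delta_N^{3m+1}\eta^3f_N(Y)J^{n+1}.$$
So the two compositions differ by the factor $\kappa^{3m+1}$ on $\mathcal R_2$. This settles type (b).

For type (a), let $X$ be any input to layer $i$, and let $\Pi$ be the orthogonal projector onto the row space of $KX$. For $M\in\{\Omega,N\}$ we have $X^\top MX=\Pi X^\top MX\Pi$, and hence $f_M(X)=f_M(X\Pi)$. Since $X\Pi\in\mathcal R_2$, the same proportionality holds at $X$. ∎

### A.3 Proof of Theorem 3.3

Call a polynomial *cube-free* if each irreducible factor has multiplicity at most two. By writing multiplicities in base three, every non-zero polynomial can be expressed as $\prod_n g_n^{3^n}$ with cube-free $g_n$, which are unique up to constants. We call this its *ternary expansion*.

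We first treat the layers after the collapse.

**Lemma A.1.** *Suppose that $r=r'\le l$, that $M_i\sim M_i'$ for $i\le r$, and that $\tau_r\sim\tau_r'\ne0$. Then $\mathbf W'$ is obtained from $\mathbf W$ by rescalings, skew shifts and at most one key–value swap. Modulo the first two operations, there are at most three possibilities for $\mathbf W'$.*

*Proof.* The values of $\tau_r$ span $\operatorname{im}L$, so $\operatorname{im}L=\operatorname{im}L'$.

If $\operatorname{rk}L\ge2$, the greatest common divisor of the entries of $\tau_r$ is $\prod_{j>r}p_j^{3^{l-j}}$. Hence $L\sim L'$, and the ternary expansion gives $p_j\sim p_j'$ for $j>r$. Rescalings and skew shifts suffice.

Otherwise, write $L=hv^\top$ and $L'=hv'^\top$, and identify vectors with linear forms. We have
$$\Theta:=v\prod_{j>r}p_j^{3^{l-j}}\ \sim\ v'\prod_{j>r}(p_j')^{3^{l-j}}.$$
If $\Theta$ is proportional to a power of a linear form, then $v\sim v'$ and $p_j\sim v^2\sim p_j'$, and we are done. If not, let $m>r$ be the last index with $p_m\not\sim v^2$. Then
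$$\Theta\sim(vp_m)^{3^{l-m}}\prod_{r<j<m}p_j^{3^{l-j}}.$$
This is a ternary expansion, since $vp_m$ is cube-free. Comparison with the same expansion for $\mathbf W'$ gives $m=m'$, $vp_m\sim v'p_m'$, and $p_j\sim p_j'$ for $r<j<m$.

If $v\sim v'$, we are again done. Otherwise $p_m\sim v'q$ and $p_m'\sim vq$ for some linear form $q$. By rescalings and skew shifts we arrange that $M_m=v'q^\top$ and $M_j=vv^\top$ for $j>m$. The key–value swap at $m$ then gives $\mathbf W'$, up to rescalings and skew shifts. The outcome is determined by $v'$, which is a linear factor of the cubic $vp_m$. ∎

Next we treat networks without skew layers, allowing depth zero.

**Lemma A.2.** *Let $d,t\ge2$. Suppose that $\mathbf W,\mathbf W'$ have the same depth and no skew layers, that $L,L'\ne0$, and that $\varphi_{\mathbf W}\sim\varphi_{\mathbf W'}$ on two tokens. Then $r=r'$, and $\mathbf W'$ is obtained from $\mathbf W$ by rescalings, skew shifts and at most one key–value swap. Modulo the first two operations, there are finitely many possibilities for $\mathbf W'$.*

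*Proof.* We use induction on $l$, the case $l=0$ being clear. Equation 7 implies
$$p_1'(x)\,M_1^\top x=p_1(x)\,M_1'^\top x. \tag{9}$$
If $\operatorname{rk}M_1\ge2$, the entries of $M_1^\top x$ have no common factor. So $p_1$ divides $p_1'$, which gives $p_1\sim p_1'$ and $M_1\sim M_1'$. By Lemma 3.1, the image of $f_{M_1}$ is Zariski dense in $\mathbb R^{d\times2}$. The networks formed by the remaining layers are therefore proportional on two tokens, and the induction hypothesis applies. The case $\operatorname{rk}M_1'\geq2$ is symmetric.

It remains to consider $M_1=kq^\top$ and $M_1'=k'q'^\top$, so that $r=r'=1$. Equation 9 gives $q\sim q'$. Cancelling the power of $q^\top x$ in $\tau_0\sim\tau_0'$ leaves
$$(k^\top x)^n\,\tau_1(x)\sim(k'^\top x)^n\,\tau_1'(x),\qquad n=3^{l-1}=\deg\tau_1.$$
If $k\sim k'$, apply Lemma A.1. Otherwise $\tau_1\sim(k'^\top x)^nh$ and $\tau_1'\sim(k^\top x)^nh$ for some vector $h$. Thus, for all $j>1$,
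$$L\sim hk'^\top,\qquad p_j\sim(k'^\top x)^2,\qquad L'\sim hk^\top,\qquad p_j'\sim(k^\top x)^2.$$
Up to rescalings and skew shifts, $\mathbf W'$ is then the result of the key–value swap at the first layer. ∎

We now separate the skew layers from the others. Let $d,t\ge2$ and $\varphi_{\mathbf W}\ne0$. By Lemma 3.1, all skew layers precede the collapse index. Let $e$ be their number, and let $\mathbf W^\circ$ be the tuple obtained by deleting them.

On two tokens $Y$, the output of the first $i$ layers is $Y_i=YZ_i$, where $Z_0=I$ and $Z_i=Z_{i-1}Z_{i-1}^\top(Y^\top M_iY)Z_{i-1}$. Hence
$$\det Z_i=\prod_{j\le i}\Delta_{M_j}^{3^{i-j}}, \tag{10}$$
which is non-zero for $i<r$ by $(\ast)$. Define $\sigma_0=1$ and
$$\sigma_i=\begin{cases}\sigma_{i-1}^3&\text{if $M_i$ is not skew},\\ \sigma_{i-1}\,(x^\top M_iy)\det Z_{i-1}&\text{if $M_i$ is skew}.\end{cases} \tag{11}$$
Equations 4 and 5 show inductively that $Y_i=\sigma_iY_i^\circ J^{e_i}$. Here $e_i$ counts the skew layers among the first $i$, and $Y_i^\circ$ is the output when they are deleted. In particular,
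$$\varphi_{\mathbf W}(Y)=\sigma_l(Y)\,\varphi_{\mathbf W^\circ}(Y)\,J^e. \tag{12}$$
The polynomial $\sigma_l$ is non-zero, homogeneous, and unchanged by $Y\mapsto Yg$ for $g\in\mathrm{SL}_2(\mathbb R)$. We call any polynomial with these three properties an *invariant*.

Irreducible factors of an invariant are invariants. Indeed, the connected group $\mathrm{SL}_2(\mathbb R)$ fixes each of the finitely many factors up to a character, and it has no non-trivial characters. Taking $g$ diagonal shows that an invariant has equal degrees in $x$ and $y$. So a non-constant invariant has degree at least two and vanishes at $y=0$. It follows that non-zero alternating forms are irreducible, and that every non-zero quartic $\Delta_M$ is cube-free.

**Lemma A.3.** *Let $\sigma,\sigma'$ be invariants, and let $\psi,\psi'$ be non-zero networks without skew layers, of depths $l-e$ and $l-e'$. If $\sigma\psi J^e\sim\sigma'\psi'J^{e'}$ on two tokens, then $\sigma\sim\sigma'$, $e=e'$, and $\psi\sim\psi'$ on two tokens.*

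*Proof.* By Equation 6, neither $\psi$ nor $\psi'$ vanishes identically at $y=0$. So no non-constant invariant divides all the entries of either. After cancelling $\gcd(\sigma,\sigma')$, this forces $\sigma\sim\sigma'$. Comparing degrees gives $e=e'$, and the last claim follows. ∎

The next two lemmas identify the pairs of layers that can be exchanged.

**Lemma A.4.** *Let $\Omega\ne0$ be skew and $N$ non-skew, with $\Delta_N=\kappa\omega^2$ and $\kappa\ne0$. If $\operatorname{rk}N=2$, then condition (a) of Definition 3 holds. If $\operatorname{rk}N\ge3$, then $N=\lambda\Omega+\mu vv^\top$ with $\lambda,\mu\ne0$.*

*Proof.* In the first case, take a rank factorization $N=K^\top Q$. Then $\det(KY)\det(QY)\sim\omega^2$, so both determinants are proportional to $\omega$. The radicals of these alternating forms are $\ker K$ and $\ker Q$, which therefore coincide. Thus $Q=BK$ with $B$ invertible, and $\Omega\sim K^\top JK$.

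In the second case, write $N=S+\Gamma$ with $S\neq0$ symmetric and $\Gamma$ skew. With $\gamma=x^\top\Gamma y$, we have
$$\Delta_S=\kappa\omega^2-\gamma^2.$$
If $\operatorname{rk}S\ge3$, restrict to a three-dimensional subspace on which $S$ is non-degenerate. There, $\Delta_S=(x\times y)^\top\operatorname{adj}(S)(x\times y)$ is a quadratic form of rank three in the cross product. The right-hand side has rank at most two, a contradiction.

If $\operatorname{rk}S=2$, write $S=K^\top BK$ with $K\in\mathbb R^{2\times d}$. Over $\mathbb C$, the polynomial $\det(KY)$ is irreducible and
$$\det(KY)^2\sim(\sqrt\kappa\,\omega-\gamma)(\sqrt\kappa\,\omega+\gamma).$$
So both factors, and hence $\gamma$, are scalar multiples of $\det(KY)$. Then $\Gamma$ is a multiple of $K^\top JK$ and $\operatorname{rk}N\le2$, again a contradiction.

Therefore $\operatorname{rk}S=1$. This gives $\Delta_S=0$ and $\gamma\sim\omega$. ∎

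**Lemma A.5.** *Let $\psi,\psi'$ be non-zero networks on three tokens. If the first layer of $\psi$ is a skew matrix $\Omega$, and that of $\psi'$ is a non-skew matrix $N$ of rank at least three, then $\psi\not\sim\psi'$.*

*Proof.* For $X=(x,y,z)$, put
$$c=\big(\omega(y,z),\ \omega(z,x),\ \omega(x,y)\big)^\top,\qquad\zeta=Xc.$$
The vector $\zeta$ is trilinear and alternating in $x,y,z$. We have $x^\top N\zeta\ne0$ as a polynomial. Otherwise, alternation would give $X^\top NXc=0$, contradicting $(\ast)$.

Since $X^\top\Omega Xc=0$, we have $f_\Omega(X)c=0$. Every network has the form $X\mapsto P(XX^\top)X$, for a polynomial matrix $P$ independent of the number of tokens. Applying this to the layers after the first gives $\psi(X)c=0$.

Suppose that $\psi\sim\psi'$, and let $P$ describe the layers of $\psi'$ after the first. Then
$$0=\psi'(X)c=P\big(f_N(X)f_N(X)^\top\big)\,XX^\top N\zeta.$$
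Take the terms linear in $z$. This replaces $X$ by $Y=(x,y)$ everywhere except in $\zeta$. Put $G=Y^\top NY$ and multiply by $\det G$. Since $f_N(Y)=YG$, we obtain
$$\psi'(Y)\,b=0,\qquad b=\operatorname{adj}(G)\,Y^\top N\zeta.$$
The entries of $b$ are
$$b_1=G_{22}\,x^\top N\zeta-G_{12}\,y^\top N\zeta,\qquad b_2=G_{11}\,y^\top N\zeta-G_{21}\,x^\top N\zeta.$$
They are homogeneous in $y$ of degrees three and two respectively, and
$$G_{11}b_1+G_{12}b_2=\Delta_N\;x^\top N\zeta\ne0. \tag{13}$$
Interchanging $x$ and $y$ sends $b_2$ to $-b_1$, so both entries are non-zero.

By Equation 12, $\chi(Y)J^eb=0$, where $\chi$ is $\psi'$ with its $e$ skew layers deleted. By Equation 7, $\chi(Y)\equiv\theta(x)(G_{11},G_{12})$ modulo terms of degree at least two in $y$, with $\theta\ne0$.

If $e$ is even, the part of $\chi(Y)J^eb$ of degree three in $y$ is $\pm\theta\,(G_{11}b_1+G_{12}b_2)$. If $e$ is odd, the part of degree two is $\pm\theta\,G_{11}b_2$. Neither vanishes, a contradiction. ∎

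*Proof of Theorem 3.3.* By Lemma 3.1, $\varphi_{\mathbf W}=0$ exactly when $L=0$ or $\rho_l=0$. This is the first claim. Lemma 3.2 gives one direction of the second.

Conversely, suppose that $\varphi_{\mathbf W}\sim\varphi_{\mathbf W'}\ne0$. If $\min\{d,t\}=1$, then $r=r'=0$ and $\tau_0\sim\tau_0'\neq0$, so Lemma A.1 applies. Assume from now on that $d,t\ge2$.

*Step 1: the non-skew layers.* Equation 12 and Lemma A.3 give $e=e'$ and $\varphi_{\mathbf W^\circ}\sim\varphi_{\mathbf W'^\circ}$ on two tokens. Apply Lemma A.2. Since all skew layers precede the collapse index, we get $r=r'$, and the operations supplied by that lemma are also operations on $\mathbf W$. After performing them, $\mathbf W^\circ\sim\mathbf W'^\circ$.

*Step 2: the determinants.* Lemma A.3 also gives $\sigma_l\sim\sigma_l'$. Since $\sigma_l=\sigma_{r-1}^{3^{l-r+1}}$, we have $\sigma_{r-1}\sim\sigma_{r-1}'$. Together with $\mathbf W^\circ\sim\mathbf W'^\circ$, this yields $Y_{r-1}\sim Y_{r-1}'$. A generic $Y$ is injective, so $Z_{r-1}\sim Z_{r-1}'$. Equation 10 is a ternary expansion, and hence
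$$\Delta_{M_i}\sim\Delta_{M_i'}\qquad\text{for all }i<r. \tag{14}$$

*Step 3: the order of the layers.* Suppose that $\mathbf W\not\sim\mathbf W'$, and let $i$ be the first index with $M_i\not\sim M_i'$. By Step 1, $i<r$. The two matrices cannot both be non-skew, since they would occupy the same position in $\mathbf W^\circ\sim\mathbf W'^\circ$. They cannot both be skew, by Equations 5 and 14.

As the operations are reversible, we may assume that $M_i=\Omega$ is skew and $M_i'$ is not. Then $\mathbf W$ has a first non-skew layer $M_j=N$ after position $i$, and $N\sim M_i'$. Equation 14 gives $\Delta_N\sim\omega^2$, and in particular $\operatorname{rk}N\geq2$.

If $\operatorname{rk}N=2$, Lemma A.4 shows that an exchange of type (a) applies to layers $i$ and $j$.

Now let $\operatorname{rk}N\ge3$. The first $i-1$ layers agree up to scale. By Lemma 3.1, the networks formed by the remaining layers are proportional on $\mathcal R_{\rho_{i-1}}$. Lemma A.5 rules out $\rho_{i-1}\ge3$, so $\rho_{i-1}=2$. By Lemma A.4, an exchange of type (b) applies.

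After the exchange, the first $i$ layers agree up to scale. The relations $\varphi_{\mathbf W}\sim\varphi_{\mathbf W'}$ and $\mathbf W^\circ\sim\mathbf W'^\circ$ still hold. Repeating Steps 2 and 3 at most $l$ times, we reach $\mathbf W\sim\mathbf W'$.

It remains to count. By Lemma A.2, there are finitely many possibilities for $\mathbf W'^\circ$ modulo rescalings and skew shifts. There are finitely many positions for the skew layers, and Equation 14 then determines these layers up to scale. When $r=0$, finiteness is part of Lemma A.1.

The rescalings that preserve the function contribute $l$ dimensions. Each layer after the $r$-th has non-zero symmetric part, so its skew shifts contribute a further $\binom d2$ dimensions. ∎

### A.4 Proof of Corollary 3.5

Note that $s_0\ge s_1\ge\dots\ge s_l$. We claim that $\mathbf W$ is realized by the architecture if and only if there is a flag
$$\mathbb R^d=U_0\supseteq U_1\supseteq\dots\supseteq U_l,\qquad\dim U_i=s_i,$$
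such that the rows of $L$ lie in $U_l$, and each $M_i$ has rank at most $a_i$ with rows and columns in $U_{i-1}$.

Given such a flag, choose $L_i\in\mathbb R^{d_i\times d}$ with row space $U_i$ for $0<i<l$, and put $L_0=I$ and $L_l=L$. Writing $+$ for the pseudoinverse, take $V_i=L_iL_{i-1}^+$ and factor $(L_{i-1}^+)^\top M_iL_{i-1}^+$ as $K_i^\top Q_i$. These weights realize $\mathbf W$.

Conversely, given a realization, let $T_i$ be spanned by the rows of $L$ and by the rows and columns of the $M_j$ with $j>i$. Then $T_i$ lies in the row space of $L_i$, and $\dim T_i\le\dim T_{i+1}+2a_{i+1}$. Downward induction gives $\dim T_i\le s_i$. We can therefore choose $U_1,U_2,\dots$ successively with $T_i\subseteq U_i\subseteq U_{i-1}$. This proves the claim.

For $i>r_*$, the function depends only on the symmetric part of $M_i$, so we record only that part. Its quadratic form is a sum of $a_i$ products of two linear forms from $U_{i-1}$. Such sums are Zariski dense among the forms of rank at most $\beta_i$, as in Alexandr et al. (2026, Proposition 14), because a sum of two squares factors over $\mathbb C$.

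Consider the set of pairs consisting of a flag and compatible recorded weights. Its Zariski closure is an irreducible bundle over the flag variety. Its dimension is the sum of:

- $\sum_is_i(s_{i-1}-s_i)$ for the flag;
- $s_ld_l$ for $L$;
- $\alpha_i(2s_{i-1}-\alpha_i)$ for each matrix of bounded rank, $i\le r_*$;
- $\beta_is_{i-1}-\binom{\beta_i}2$ for each symmetric matrix of bounded rank, $i>r_*$.

At a generic point, the recorded weights determine the flag. Indeed, $U_l$ is the row space of $L$, since $s_l\le d_l$. For $0<i<l$, the rows and columns of the recorded matrix of layer $i+1$ span a generic $\beta_{i+1}$-dimensional subspace of $U_i$. Together with $U_{i+1}$ they span $U_i$, since $s_i\le s_{i+1}+\beta_{i+1}$.

At a generic point, the function is also non-zero, and the layers after the collapse index are exactly those with $i>r_*$. By Theorem 3.3, the function then determines the recorded weights up to finitely many rescaling classes. So the generic fibers of the map from the bundle to the neuromanifold have dimension $l$. Subtracting $l$ gives Equation 3. ∎

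### A.5 Proof of Theorem 3.6

Under the assumptions on the widths, every tuple $\mathbf W$ is realizable.

*Non-closedness.* Let $E_{ij}$ be the matrix units, and put $m_{ij}=x_iy_j-x_jy_i$. For $L\neq0$, consider
$$\mathbf W_\varepsilon=\big(I,\dots,I,\ E_{11}+\varepsilon E_{22},\ \varepsilon^{-1}(E_{13}-E_{31}),\ L\big).$$
The function $\varepsilon\varphi_{\mathbf W_\varepsilon}$ is polynomial in $\varepsilon$, and vanishes at $\varepsilon=0$ by Theorem 3.3. So $\varphi_{\mathbf W_\varepsilon}$ has a limit $g$ as $\varepsilon\to0$. By Equations 10–12, on two tokens
$$g=m_{13}\,m_{12}^2\,(\det Z_{l-2})^3\;\varphi_{(I,\dots,I,E_{11},L)}\,J\ \ne0.$$
Suppose that $g=\varphi_{\mathbf W'}$. By Lemmas A.3 and A.2, we have $\sigma_l'\sim m_{13}m_{12}^2(\det Z_{l-2})^3$, and $\mathbf W'$ has a layer of rank one. As $g\ne0$, the last layer of $\mathbf W'$ is then not skew. Equation 11 makes $\sigma_l'$ a cube, which is impossible because $m_{13}$ and $m_{12}$ are distinct irreducibles.

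*Smooth points.* We work over $\mathbb C$. Let $\mathcal V$ be the Zariski closure of the neuromanifold. Let $\mathcal P$ be the space of tuples with all $M_i\ne0$, modulo the rescalings $M_i\mapsto\lambda_iM_i$, $L\mapsto L/\prod_i\lambda_i^{3^{l-i}}$. It is a vector bundle over a product of projective spaces, hence smooth and irreducible. The parametrization induces a dominant morphism $\Phi\colon\mathcal P\to\mathcal V$.

Let $\mathcal U\subset\mathcal P$ be the open set where no layer is skew, $\operatorname{rk}M_i\ge2$ for $i<l$, and $\operatorname{rk}M_l\cdot\operatorname{rk}L\ge2$. We construct a regular local inverse of $\Phi$ at every $\mathbf W\in\mathcal U$.

First, $f_M$ is dominant on $\mathbb C^{d\times2}$ for every complex non-skew $M$ of rank at least two. Indeed, the linear system for $H$ in Equation 8 has determinant
$$3\det(G)\,\big(3(G_{11}^2+G_{11}G_{22}+G_{22}^2)+G_{12}^2+G_{12}G_{21}+G_{21}^2\big).$$
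Here $\det G$ is a non-zero polynomial by $(\ast)$, whose proof holds over $\mathbb C$. The last factor is non-zero, since it equals $3(x^\top Mx)^2$ at $y=0$.

Let $\mathbf W'$ vary in a Zariski neighborhood of $\mathbf W$. Let $g_0,g_1$ be the two columns of $\varphi_{\mathbf W'}(x,y)$, truncated to degree at most one in $y$. By Equation 7, $M_1'$ solves the following linear system in $M$:
$$g_0\;x^\top My=g_1\;x^\top Mx.$$
If $\operatorname{rk}M_1\ge2$, the argument after Equation 9 shows that the solution space at $\mathbf W'=\mathbf W$ is a line. By Cramer's rule, $M_1'$ is given up to scale by rational functions of $\varphi_{\mathbf W'}$ that are regular at $\varphi_{\mathbf W}$.

The remaining network on two tokens solves the linear system $\psi\circ f_{M_1'}=\varphi_{\mathbf W'}$, where the unknown $\psi$ is a homogeneous polynomial map of degree $3^{l-1}$. By dominance, this system is injective at $\mathbf W$. So its solution is also regular at $\varphi_{\mathbf W}$, and we can iterate.

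The only exception is a last layer of rank one, in which case $\operatorname{rk}L\ge2$. At that stage we first recover $L'$ up to scale from the linear system $g_0\wedge\tilde Lx=0$ in $\tilde L$. Its solution space at $\mathbf W$ is $\mathbb CL$, because the entries of $Lx$ have no common factor. We then recover $M_l'$ from the linear map $M\mapsto L'f_M$, which is injective by Equation 7.

In either case, a non-zero coefficient of $\varphi_{\mathbf W}$ fixes the remaining overall scale. We obtain a map $\Psi$, regular near $\varphi_{\mathbf W}$, with $\Psi\circ\Phi=\mathrm{id}$ near $\mathbf W$. Since $\Phi$ is dominant, also $\Phi\circ\Psi=\mathrm{id}$. Thus $\Phi$ is birational and is a local isomorphism on $\mathcal U$. In particular, the points of $\Phi(\mathcal U)$ are smooth.

*Singular points.* We use the classical purity argument for birational morphisms. Let $\mathcal P_0$ be the preimage of the smooth locus of $\mathcal V$. On this open set, the critical locus of $\Phi$ is locally the zero set of a Jacobian determinant, so it is empty or a hypersurface. It lies in $\mathcal P\setminus\mathcal U$, which has codimension at least two because $d\ge3$. Hence it is empty.

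Therefore $\Phi$ is a local biholomorphism on $\mathcal P_0$. Being open and birational, it is injective there. Since $\mathcal P_0$ is an open union of fibers, it contains no point with a non-trivial fiber, and no limit of such points. This proves the second claim.

If $\operatorname{rk}M_i=1$ for some $i<l$, skew shifts make the fiber non-trivial. If $M_l=kq^\top$ and $L=hv^\top$, a key–value swap does so when $k\not\sim v$, and the case $k\sim v$ is a limit of these. Together with the smoothness of $\Phi(\mathcal U)$, this proves the third claim. ∎
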